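# Survey allocation for region-level analysis: minimax rates for treatment effects when the confounders are estimated from interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many survey interviews are needed to adjust for region-level confounders, and how to divide them among regions. Each of $n$ regions has a $d$-dimensional confounder, the mean of its population, which is seen only through interviews. The propensity score and outcome regression have Hölder smoothness $\alpha$ and $\beta$, with $s=\alpha+\beta>d/2$. We impose no parametric model on the outcomes, covariates or sampling errors. For every list of sample sizes, we find the minimax error for the effect on the controls up to a factor $n^{o(1)}$. For a budget of $B\ge n$ interviews, the best design fixed in advance has error of order
$$n^{-1/2}+B^{-s/(2\max(\alpha,\beta)+2)}+B^{-2s/(2s+d+4)},$$
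and the best sequential design replaces the last term by $(nB)^{-s/(2s+d+2)}$. These rates are exact apart from logarithms in three boundary cases. With equal sample sizes, root-$n$ estimation takes $n^{1/s+o(1)}$ interviews per region. By contrast, if $\min(\alpha,\beta)>1$ and $s>d/2+1$, a sequential design needs only a bounded average. Any diverging average then attains the efficiency bound for error-free covariates.

## 1 Introduction

We study the effect of a region-level policy when the confounders are regional averages that must be estimated from a survey. Our starting point is Rubinstein, Haviland and Choi (2021), who estimate what Medicaid expansion would have done in the states that declined it. Their covariates are based on between 334 and 23,990 respondents per region. They correct their weights for the resulting error, assuming a linear outcome model and Gaussian covariates. Their discussion raises three questions. Can these assumptions be relaxed? When is the sampling error negligible? Does the distribution of sample sizes across regions matter? We find that the third question is the key to the other two.

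Balancing weights adjust for confounding without using the outcomes, and can be constrained not to extrapolate (Hainmueller, 2012; Zubizarreta, 2015). Existing corrections of weights for measurement error start from a model for the propensity score or the outcome (McCaffrey, Lockwood and Setodji, 2013; Wen and Yan, 2024), or they use deconvolution (Dong and Millimet, 2020). In nonparametric problems, Gaussian error of fixed variance typically leads to rates slower than any power of $n$ (Fan and Truong, 1993; Chen, Gu and Kwon, 2025). Delaigle and Meister (2007) allow unit-specific error distributions when estimating a regression curve, and Opocher (2026) trades measurement precision against sample size in policy learning. We know of no earlier minimax theory for allocating confounder measurements in nonparametric effect estimation.

Our first contribution is a formula for the minimax error under an arbitrary list of sample sizes (Theorem 1). The error is governed by the upper tail of the list. Two surveys with the same bounded average sample size can have a root-$n$ rate and a subpolynomial rate.

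Our second and main contribution is to optimize over designs (Theorem 2). The lower bound for sequential designs covers every rule that chooses the next interview from the data, including rules that use the outcomes. Sequential interviewing can save a power of $n$. We also show when the measurement error has no first-order cost at all (Theorem 3). For fixed designs, the weights can be made non-negative at a logarithmic cost (Theorem 4).

Several ingredients come from earlier work. Telescoping over levels of precision is the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008). The recent preprint *Replication Counts for Estimating a Distribution of Means* (2026) uses a geometric allocation of this kind to estimate a latent distribution. Wang et al. (2022) show that adaptive resampling beats equal allocation for latent quantiles and trimmed means. There one resamples units near a threshold. Our functional has no threshold, and the gain comes from resampling units that are near each other. We use the sample-split Taylor correction of Koltchinskii and Li (2023), and sign mixtures of the kind used by Robins et al. (2009). For error-free covariates, efficient estimation when $s>d/2$, without smoothness of the covariate density, is due to Liu et al. (2017).

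Section 2 sets out the design problem. Section 3 gives the model and the estimators, and Section 4 the theorems. Sections 5 and 6 discuss and summarize them. All proofs are in the Appendix.

## 2 Design Problem and Data

### 2.1 Data

The regions $(F_i,A_i,Y_i)$, $i=1,\dots,n$, are i.i.d. Here $A_i\in\{0,1\}$ is the treatment, $Y_i\in[0,1]$ is the outcome, and $F_i$ is the distribution of $d$ characteristics over the residents of region $i$. The confounder is the mean $X_i=\int z\,dF_i(z)$.

We observe every $(A_i,Y_i)$, but neither $F_i$ nor $X_i$. An *interview* in region $i$ is a draw from $F_i$. Given the regions, all interviews are independent. The same model describes replicate measurements of a confounder on individual subjects.

### 2.2 Designs

A *fixed design* is a deterministic list $N=(N_1,\dots,N_n)$ of sample sizes. It has budget $B$ if $\sum_iN_i\le B$.

A *sequential design* repeatedly chooses a region for one more interview, or stops. Each choice may be randomized and may depend on all treatments, outcomes and earlier interviews. It has budget $B$ if the expected number of interviews is at most $B$ under every law in the model.

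## 3 Methods

### 3.1 Notation

Fix $d\ge1$, $\alpha,\beta>0$ and $L\ge4$. Put
$$s=\alpha+\beta,\qquad \kappa=\min(\alpha,\beta),\qquad \tau=\max(\alpha,\beta).$$
**We assume throughout that $s>d/2$.** Below this threshold, root-$n$ estimation is impossible even when $X$ is observed (Robins et al., 2009).

The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(d,\alpha,\beta,L)$ and on any subscripts shown. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\mathbb P_n$ for the average over regions.

The *cells of level $j\ge0$* are the dyadic cubes of side $h_j=2^{-j}$ that partition $[0,1]^d$. A cell $Q$ has centre $z_Q$ and volume $|Q|$. We write $h$ for $h_j$ when the level is clear.

### 3.2 Estimand

With potential outcomes $Y^0,Y^1$ and $Y=Y^A$, our target is the average effect on the controls,
$$\psi=E[Y^1-Y^0\mid A=0].$$

### 3.3 Identification

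The model $\mathcal P$ consists of the laws that satisfy three conditions.

First, $X$ has a density on $[0,1]^d$ lying between $1/L$ and $L$, and $\int e^{|z-X|/L}dF(z)\le2$ almost surely. The density need not be continuous. The error distribution is unknown and may vary across regions and with $X$.

Second, confounding acts through $X$:
$$P(A=1\mid F)=\pi(X)\in[1/L,\,1-1/L],\qquad E[Y\mid F,A=1]=\mu(X).$$

Third, $\pi$ and $\mu$ have Hölder norms of orders $\alpha$ and $\beta$ at most $L$.

If $Y^1\perp A\mid F$, then
$$\psi=\frac{\vartheta-E[(1-A)Y]}{P(A=0)},\qquad \vartheta=E[(1-A)\mu(X)],$$
and we take this as the definition of $\psi$ on $\mathcal P$. Let $r=(1-\pi)/\pi$ and
$$\phi_\infty=(1-A)\mu(X)+A\,r(X)\{Y-\mu(X)\},\qquad \mathrm{IF}=\frac{\phi_\infty-(1-A)(Y+\psi)}{P(A=0)}.$$
When $X$ is observed, $\mathrm{IF}$ is the efficient influence function (Hahn, 1998).

For a fixed design, let $R(N)=\inf_{\hat\psi}\sup_{\mathcal P}\|\hat\psi-\psi\|_2$. Define $R_{\rm fix}(n,B)$ and $R_{\rm seq}(n,B)$ by also minimizing over fixed or sequential designs with budget $B$.

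### 3.4 Estimation

We construct estimates $\hat\vartheta$ and, except in Theorem 4, report
$$\hat\psi=\frac{\hat\vartheta-\mathbb P_n[(1-A)Y]}{\max\{\mathbb P_n(1-A),\,1/(2L)\}}.\tag{1}$$

#### 3.4.1 Balancing within strata

Let $\ell=\lceil\tau\rceil$. Fix a multiple $\nu$ of $2\ell$ so large that, for every admissible $F$, the mean of $\nu$ interviews has total variance at most $1/32$. Put $N_*=2\nu$. Level $j$ uses the first $N_*4^j$ interviews in a region.

The first $\nu4^j$ interviews assign the region to a stratum. Let $W_j$ be their mean, projected onto $[0,1]^d$, and let $Q_j$ be the cell of level $j$ that contains $W_j$.

The next $\nu4^j$ interviews estimate polynomials of $X$. Split them into $2\ell$ equal groups with means $\bar Z_1,\dots,\bar Z_{2\ell}$. A polynomial $p$ of degree at most $2\ell$ has a unique symmetric multi-affine form $p^\flat$ in $2\ell$ arguments with $p^\flat(x,\dots,x)=p(x)$. Set
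$$U(p)=p^\flat(\bar Z_1,\dots,\bar Z_{2\ell}).$$
This is linear in $p$. It is unbiased for $p(X)$ given $(F,A,Y)$ and the first $\nu4^j$ interviews.

For a cell $Q$, let $p_Q(x)$ be the vector of monomials of degree at most $\ell$ in $(x-z_Q)/\mathrm{side}(Q)$. Define
$$V_Q=\big((1-A)U(p_Q),\ A\,U(p_Qp_Q^\top),\ AY\,U(p_Q)\big).$$
For $Q$ of level $j$, define
$$\theta_Q=(a_Q,G_Q,b_Q)=|Q|^{-1}E\big[V_Q\mathbf 1\{Q_j=Q\}\big],$$
$$r_Q=p_Q^\top G_Q^{-1}a_Q,\qquad \mu_Q=p_Q^\top G_Q^{-1}b_Q.$$
The function $r_Q$ is the minimum-variance weight that exactly balances the *true* moments $p_Q(X)$ within the stratum.

Proposition 1 shows that the eigenvalues of all $G_Q$ lie in one compact interval of $(0,\infty)$. Let $\Xi(G)$ be a smooth, compactly supported function of a symmetric matrix $G$ that equals $G^{-1}$ near all matrices with eigenvalues in this interval. Writing $\Xi=\Xi(G)$, put
$$g(a,G,b)=\big(\Xi b,\ -\Xi a(\Xi b)^\top,\ \Xi a\big).$$
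The level-$j$ score of a region is
$$\phi_j=\langle g(\theta_Q),V_Q\rangle=(1-A)U(\mu_Q)+AY\,U(r_Q)-A\,U(r_Q\mu_Q),\qquad Q=Q_j.$$

Let $\phi_j^-$ be the same expression with $Q=Q_{j-1}$, but *with the level-$j$ operator $U$*, and let $\phi_0^-=0$. Using the same interviews for both scores makes most of their noise cancel. Put
$$\vartheta_j=E\phi_j,\qquad \vartheta_{-1}=0,\qquad \Delta_j=\vartheta_j-\vartheta_{j-1}=E[\phi_j-\phi_j^-].$$
We will see that $\vartheta=\sum_{j\ge0}\Delta_j$.

#### 3.4.2 Corrections across levels

Fix a large integer $J$, depending only on $(d,\alpha,\beta)$. A *block* of level $j$ has $J+1$ training folds and one evaluation fold. The folds are disjoint and each contains $M$ regions. Put $m=Mh^d$.

A block also has a cube $D$ and sampling weights $\omega_i$. In an *unscreened* block, $D=[0,1]^d$ and $\omega_i=1$.

For a cell $Q$ of level $j$ or $j-1$, let $\mathbf 1_Q$ indicate that the region is assigned to $Q$ at that level. In a block, $V_Q$ always uses the level-$j$ operator $U$. For $k=0,\dots,J$, let $\hat\theta_Q^k$ be the average of $\omega V_Q\mathbf 1_Q/|Q|$ over training fold $k$. Define
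$$\hat g_Q=\Gamma(\hat\theta_Q^0,\dots,\hat\theta_Q^J)=\sum_{k=0}^J\frac1{k!}\,g^{(k)}(\hat\theta_Q^0)\big[\hat\theta_Q^1-\hat\theta_Q^0,\dots,\hat\theta_Q^k-\hat\theta_Q^0\big].$$
The block estimates $\Delta_j$ by
$$T=\frac1{M|D|}\sum_{\text{evaluation fold}}\omega\,\mathbf 1\{Q_j\subset D\}\Big(\langle\hat g_{Q_j},V_{Q_j}\rangle-\langle\hat g_{Q_{j-1}},V_{Q_{j-1}}\rangle\Big),\tag{2}$$
where the second inner product is omitted if $j=0$. We obtain $\hat\vartheta$ by adding estimates over levels. Different levels may share regions and interviews.

The first two components of $g$ are linear in $b$, and the third does not involve $b$. The same holds for $\Gamma$. Hence $\hat\vartheta$ is a weighted sum of the treated outcomes, with weights that do not depend on any outcome.

#### 3.4.3 Screening

A *screened* block draws $D$ uniformly from the cells of a chosen level at most $j$. It stops interviewing regions that appear to be far from $D$. For stages $u=0,\dots,j$, put
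$$w_u=1+\min(u,j-u),\qquad \rho_u=\mathrm{side}(D)+w_u2^{-u},$$
$$\Omega_u=\max_{u'\le u}\big\{1+\mathrm{dist}(W_{u'},D)/\rho_{u'}\big\}^{d+1}.$$
Each region draws one independent uniform variable $\mathsf U$ on $[0,1]$. After $\nu4^u$ interviews it continues only if $\mathsf U\le1/\Omega_u$. A region that passes stage $j$ completes its $N_*4^j$ interviews and gets $\omega=\Omega_j$. All other regions get $\omega=0$. Thus $\omega$ has mean one given $D$, the region and all of its potential interviews.

## 4 Results

We first treat a given list of sample sizes and then the best allocation of a budget. The last two subsections concern efficiency and non-negative weights.

### 4.1 Given sample sizes

For $x\ge0$ define
$$e_j(x)=\min\big\{h_j^s,\ h_j^\kappa x^{-1/2}+h_j^{-d/2}x^{-1}\big\},$$
with $e_j(0)=h_j^s$. For a fixed design and an integer $k\ge1$, put
$$n_j=\#\{i:N_i\ge N_*4^j\},\qquad \tilde n_{j,k}=\sum_i\min(1,N_i4^{-j})^k,\qquad \mathcal E(N)=\sum_{j\ge0}e_j(n_j).$$

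**Theorem 1.** *For every fixed design and every $k\ge1$,*
$$c_k\sup_je_j(\tilde n_{j,k})\le R(N)\le C\,\mathcal E(N).$$
*Moreover, $R(N)\ge c_\eta n^{-\eta}\mathcal E(N)$ for every $\eta>0$.*

**Corollary 1.** *(a) If $N_i=\bar N\ge1$ for all $i$, then $R(N)=n^{o(1)}(n^{-1/2}+\bar N^{-s/2})$.*

*(b) If $N_i=\lceil N_*(n/i)^{1/a}\rceil$ with $a>0$ and $a\ne\kappa$, then*
$$R(N)\asymp_a n^{-1/2}+n^{-s/(2\tau+2a)}+n^{-2s/(2s+d+4a)}.$$

In (b), the average sample size is bounded when $a>1$. The rate is nonetheless root-$n$ if $\kappa>a$ and $s\ge d/2+2a$. By (a), spreading the same interviews evenly gives no polynomial rate.

### 4.2 Primary results

The *boundary case* for fixed designs is $\kappa=1$. For sequential designs the boundary cases are $\kappa=1$; $2s=d+2$; and $d=2$ with $\alpha=\beta<1$.

**Theorem 2.** *Outside the boundary cases, uniformly over $B\ge n\ge2$,*
$$R_{\rm fix}(n,B)\asymp n^{-1/2}+B^{-s/(2\tau+2)}+B^{-2s/(2s+d+4)},\tag{3}$$
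$$R_{\rm seq}(n,B)\asymp n^{-1/2}+B^{-s/(2\tau+2)}+(nB)^{-s/(2s+d+2)}.\tag{4}$$
*In the boundary cases the lower bounds still hold, and the upper bounds hold with budget $B(\log en)^C$. All lower bounds hold even if the interviews are Gaussian with known covariance.*

Outside the boundary cases, the average sample size that is necessary and sufficient for root-$n$ estimation therefore has the following order.

| Design | Interviews per region |
|---|---|
| Equal sizes | $n^{1/s+o(1)}$ |
| Best fixed | $1+n^{(1-\kappa)/s}+n^{(d+4-2s)/(4s)}$ |
| Best sequential | $1+n^{(1-\kappa)/s}+n^{(d+2-2s)/(2s)}$ |

For $d=3$ and $\alpha=\beta=3/2$, the three entries are $n^{1/3+o(1)}$, $n^{1/12}$ and $1$.

Informally, the last terms in (3) and (4) count pairs of regions that share a cell of side $h$ and are both measured to precision $h$. The budget pays for about $Bh^2$ such measurements. Under a fixed design, each precisely measured region has about $Bh^{d+2}$ precisely measured neighbours. Screening puts these regions in the same cells, so that each has up to $nh^d$.

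### 4.3 Efficiency and inference

**Theorem 3.** *Consider fixed or sequential designs, outside the corresponding boundary cases. Suppose that $B/n\to\infty$ and that the last two terms of (3), respectively (4), are $o(n^{-1/2})$. Then some design with budget $B$ admits an estimator with*
$$\sup_{\mathcal P}\big\|\hat\psi-\psi-\mathbb P_n\mathrm{IF}\big\|_2=o(n^{-1/2}),\tag{5}$$
*together with a consistent estimator of $\mathrm{Var}(\mathrm{IF})$.*

When $\mathrm{Var}(\mathrm{IF})>0$, Wald intervals are thus valid, and asymptotically as short as if every $X_i$ were known. If $\kappa>1$, the conditions allow $B/n$ to diverge arbitrarily slowly, provided that $s>d/2+2$ for fixed designs or $s>d/2+1$ for sequential designs.

### 4.4 Weights that do not extrapolate

A *convex weighting estimator* has the form $\sum_{A_i=1}\gamma_iY_i-\bar Y_0$. Here $\bar Y_0$ is the control mean, and the weights are non-negative, sum to one and do not depend on outcomes. We set it to zero if either group is empty.

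**Theorem 4.** *There is a constant $C$ such that the following hold for large $n$.*

*(a) For every fixed design with $\min_iN_i\ge(\log n)^C$, some convex weighting estimator has $\sup_{\mathcal P}\|\hat\psi-\psi\|_2\le(\log n)^C\mathcal E(N)$.*

*(b) If $\kappa>1$, $s>d/2+2$ and $N_i=\lceil(\log n)^Cn/i\rceil$, some convex weighting estimator satisfies (5).*

The design in (b) has a polylogarithmic average sample size. It makes convex weights efficient without a linear outcome model, Gaussian covariates or a known error distribution.

## 5 Discussion

### 5.1 Methodological considerations and limitations

The upper bounds use no knowledge of the error distribution beyond a tail bound, while the lower bounds hold for known Gaussian errors. Knowing the error distribution therefore does not improve the rates in Theorem 2.

Several questions remain. We do not determine the logarithmic factors in the boundary cases, or whether those in Theorem 4 are needed. We prove Theorem 4 only for fixed designs. The procedures depend on $(\alpha,\beta,L)$, and their constants grow quickly with $d$ and $\ell$. We have not studied their finite-sample performance.

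Regions often lie within states that share a treatment and other shocks. Suppose that states are independent, that every region has the same law in $\mathcal P$, and that dependence within a state is unrestricted. Then Theorem 2 holds with $n$ equal to the number of states. For the upper bound, use one region per state. For the lower bound, let the regions in a state be identical.

### 5.2 Policy considerations and limitations

A survey intended to support policy evaluation can gain much from interviewing a random subset of regions intensively, at several nested depths. The median sample size says little about its value for confounding adjustment.

The subset should be random. Theorem 1 treats sample sizes as unrelated to the characteristics of the regions. This holds when the list is assigned at random, but can fail in an existing survey where populous regions receive larger samples (see Chen, Gu and Kwon, 2025). Our budget also excludes the cost of measuring outcomes, and no allocation addresses unmeasured confounders.

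## 6 Conclusion

We have found the minimax rates for a treatment effect with survey-estimated confounders under given, optimally fixed and sequential sample sizes. With equal allocation, root-$n$ estimation requires a sample size in each region that grows as a power of the number of regions. With unequal allocation and moderate smoothness, a bounded average suffices, and any diverging average removes the first-order cost of the measurement error.

## Appendix A: Proofs

Section A.1 states the propositions behind the upper bounds, and Section A.2 those behind the lower bounds. Section A.3 proves them, and Section A.4 deduces the theorems.

We use three standard inequalities (Boucheron, Lugosi and Massart, 2013; Burkholder, 1973).

- *Rosenthal.* For independent centred $\xi_i$ and $q\ge2$,
$$\Big\|\sum\xi_i\Big\|_q\le Cq\Big\{\Big(\sum E\xi_i^2\Big)^{1/2}+\Big(\sum E|\xi_i|^q\Big)^{1/q}\Big\}.$$
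- *Efron–Stein.* If $S$ is a function of independent inputs and $S^{(i)}$ is any function of the inputs other than the $i$th, then $\mathrm{Var}\,S\le\sum_iE(S-S^{(i)})^2$.
- *Burkholder.* If a bounded martingale starts at zero, has final value $S$ and has sum of squared increments $[S]$, then $ES^4\asymp E([S]^2)$, with universal constants.

### A.1 Properties of the estimators

Fix a level $j$. Let $\mathcal G$ be generated by $F$ and the first $\nu4^j$ interviews. The standardized sampling error of a region is
$$\Lambda=1+\max_{u\le j}\frac{2^u|W_u-X|}{w_u}+2^j\max_{k\le2\ell}|\bar Z_k-X|.$$
Proposition 1 shows that the scores of consecutive levels differ by about $h^\kappa$, while their conditional means differ by about $h^s$.

**Proposition 1.** *(i) $|\theta_Q|\le C$, and the eigenvalues of $G_Q$ lie in $[c,C]$.*

*(ii) $|\vartheta_j-\vartheta|\lesssim h^s$, and $|E[\phi_j-\phi_j^-\mid\mathcal G]|\lesssim h^s\Lambda^C$.*

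*(iii) $|\phi_j-\phi_j^-|\lesssim h^\kappa\Lambda^C$, and $|\phi_j-\phi_\infty|\lesssim h^{\min(\kappa,1)}\Lambda^C$.*

Proposition 2 gives the error and cost of a block. It also covers a *base block*. This is an unscreened block whose evaluation fold has $M'\ge M$ regions, and whose estimate $T^0$ is the average of $\langle\hat g_{Q_j},V_{Q_j}\rangle$ over that fold.

**Proposition 2.** *Suppose that $m=Mh^d\ge1$.*

*(i) The average $\bar T$ of $K$ independent blocks of level $j$ satisfies*
$$E(\bar T-\Delta_j)^2\lesssim m^{-(J+1)}+\frac{h^{2s}\mathbf 1\{|D|<1\}}K+\frac{h^{2\kappa}+m^{-1}}{KM|D|}.$$

*(ii) For a base block, let $\bar\phi_j$ be the average of $\phi_j$ over the evaluation fold. Then*
$$E(T^0-\bar\phi_j)^2\lesssim m^{-(J+1)}+(h^{2\kappa}+m^{-1})/M.$$

*(iii) The expected number of interviews per region in a block is at most $C(|D|h^{-2}+f_j)$, where $f_j=(1+j)^3$ if $d=2$ and $f_j=1$ otherwise.*

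For a target accuracy $\varepsilon$, let $j_*$ be the first level with $h_j^s\le\varepsilon$. For $j\le j_*$ put
$$\varepsilon_j=\frac{\varepsilon}{\{1+\min(j,j_*-j)\}^2},\qquad x_j=\varepsilon_j^{-2}h_j^{2\kappa}+\varepsilon_j^{-1}h_j^{-d/2}.$$
These satisfy
$$\sum_{j\le j_*}\varepsilon_j\le4\varepsilon,\qquad x_j\lesssim\varepsilon^{-2}\big\{(1+j)^4h_j^{2\kappa}+\varepsilon^{1-d/(2s)}\big\}.\tag{6}$$

**Proposition 3.** *For small $\varepsilon$, each $\Delta_j$ with $j\le j_*$ can be estimated with $L^2$ error at most $C\varepsilon_j$ in either of two ways.*

*(a) A fixed design uses $O(x_j)$ regions at level $j$. Its total number of interviews is*
$$O\big(\varepsilon^{-2}+\varepsilon^{-(2\tau+2)/s}+\varepsilon^{-(2s+d+4)/(2s)}\big).$$

*(b) Let $n'\varepsilon^2\ge\zeta>0$ and $\varepsilon\le\varepsilon_0(\zeta)$. A sequential design uses $O(x_j+n')$ regions at level $j$. Its expected number of interviews is*
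$$O\Big(\varepsilon^{-2}+\varepsilon^{-(2\tau+2)/s}+\frac{\varepsilon^{-4}+\varepsilon^{-(2s+d+2)/s}}{n'}+n'\Big).$$

*The constants do not depend on $\zeta$. In the boundary cases, the numbers of interviews are multiplied by $\log^C(1/\varepsilon)$.*

### A.2 Information in the interviews

Fix $k\ge1$ and a level $j$. Let $\Psi\neq0$ be a smooth function with $|\Psi|\le1$, supported inside $(-\frac12,\frac12)^d$ and orthogonal to all polynomials of degree less than $k$. Put $\Psi_Q(x)=\Psi((x-z_Q)/h)$.

Given signs $\lambda_Q,\lambda_Q'\in\{\pm1\}$ and amplitudes $0\le\delta\le c_kh^\alpha$ and $0\le\delta'\le c_kh^\beta$, consider the following law.

- $P(A=1)=1/2$, and $F=N(X,\sigma^2I)$ for a small constant $\sigma$.
- Given $A=0$, $X$ has density $1+\delta\sum_Q\lambda_Q\Psi_Q$, and $Y=0$.
- Given $A=1$, $X$ is uniform, and $Y$ is Bernoulli with mean $\{1+\delta'\sum_Q\lambda_Q'\Psi_Q(X)\}/2$.

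Here $\pi=(2+\delta\sum_Q\lambda_Q\Psi_Q)^{-1}$. These laws belong to $\mathcal P$ when $c_k\le1/2$ is small, and
$$\psi=\frac12+\frac{\delta\delta'}2\Big(\int\Psi^2\Big)\,h^d\sum_Q\lambda_Q\lambda_Q'.\tag{7}$$

We add to the data the cell containing each $X_i$, which can only help the estimator. Let $\mathcal F_0$ be generated by these cells, the treatments and the outcomes. Since $\int\Psi=0$, the law of these variables is the same throughout the family, and the cells are uniform and independent of $(A,Y)$.

Given $\mathcal F_0$, the $X_i$ are independent. On its cell $Q$, $X_i$ has density $1+\delta_i\Psi_Q$ relative to the uniform law, where
$$\delta_i=\delta\lambda_Q\ \text{ if }A_i=0,\qquad \delta_i=(2Y_i-1)\delta'\lambda_Q'\ \text{ if }A_i=1.$$

Let $\bar\Psi_i$ be the posterior mean of $\Psi_Q(X_i)$ computed from the uniform prior on $Q$ and the Gaussian likelihood of the interviews in region $i$. The probabilities of the design's choices cancel from likelihood ratios. So under any design, the likelihood ratio against $\delta=\delta'=0$ is
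$$\prod_i(1+\delta_i\bar\Psi_i).\tag{8}$$
Put $v_i=\bar\Psi_i/(1+\delta_i\bar\Psi_i)$. Then $|v_i|\le2$, $|\bar\Psi_i|\le\frac32|v_i|$ and $\bar\Psi_i=v_i+\delta_i\bar\Psi_iv_i$.

**Proposition 4.** *Fix a law in this family. As interviews accumulate, each $v_i$ is a martingale that starts at zero and moves only when region $i$ is interviewed. The final values satisfy:*

*(i) $\sum_iEv_i^2\lesssim\min(n,Bh^2)$ for a sequential design with budget $B$;*

*(ii) $E[v_i^2\mid\mathcal F_0]\le C_k\min(1,N_ih^2)^k$ for a fixed design.*

Now randomize the signs. Under the prior $\Pi_0$ they are all independent and uniform. Under $\Pi_1$ the pairs $(\lambda_Q,\lambda_Q')$ are independent, with probabilities $(1+\lambda_Q\lambda_Q'/2)/4$. Let $P_0$ and $P_1$ be the resulting laws of the data.

**Proposition 5.** *(i) For a fixed design, $\mathrm{KL}(P_0,P_1)\le C_k(\delta\delta')^2h^d\,\tilde n_{j,k}^2$.*

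*(ii) For a sequential design with budget $B$, if $h^s\ge n^{-1/2}$, then $\mathrm{KL}(P_0,P_1)\lesssim(\delta\delta')^2(nBh^{d+2}+1)$.*

### A.3 Proofs of the propositions

**Proof of Proposition 1.** Projection onto $[0,1]^d$ does not increase the distance to $X$. By Rosenthal's inequality and the tail condition, $2^u|W_u-X|$ and $2^j|\bar Z_k-X|$ have conditional $L^q$ norms at most $Cq^2$. Since $\sum_uw_u^{-2}\le4$,
$$E[\Lambda^q\mid F,A,Y]\le(Cq)^{Cq},\qquad q\ge2.$$

Let $Q$ have level $j$ or $j-1$. Because $w_j=1$ and $w_{j-1}\le2$, a region assigned to $Q$ has $|X-z_Q|\lesssim h\Lambda$. Hence $\mathbf 1_Q\lesssim\Lambda^{d+1}(1+|X-z_Q|/h)^{-d-1}$. Integrating over $X$ gives the first bound below. The second holds because $|\bar Z_k-z_Q|\lesssim h\Lambda$ for a region assigned to $Q$:
$$E[\Lambda^q\mathbf 1_Q]\le(Cq)^{Cq}h^d,\qquad |V_Q|\mathbf 1_Q\lesssim\Lambda^{2\ell}.\tag{9}$$

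These give the upper bounds in (i). If $X$ lies in the concentric cube with half the side of $Q$, Chebyshev's inequality gives $E[\mathbf 1_Q\mid F]\ge1/2$. So $G_Q=|Q|^{-1}E[\pi p_Qp_Q^\top\mathbf 1_Q]$ dominates a constant multiple of the Gram matrix of the monomials on $[-\frac14,\frac14]^d$. This proves (i).

Let $p$ be the Taylor polynomial of $\mu$ at $z_Q$ of degree $\lceil\beta\rceil-1$. The coefficient vector of $\mu_Q-p$ in the basis $p_Q$ is
$$G_Q^{-1}|Q|^{-1}E[\pi\,p_Q\,(\mu-p)\mathbf 1_Q],$$
which is $O(h^\beta)$ by (9). The same argument applies to $r$, because $a_Q=|Q|^{-1}E[\pi rp_Q\mathbf 1_Q]$ and $r$ has bounded Hölder norm of order $\alpha$. Let $Q^*$ be the cell of level $j$ that contains $X$. For a region assigned to $Q$ we obtain
$$\sup_{Q^*}|\mu_Q-\mu|\lesssim h^\beta\Lambda^\ell,\qquad \sup_{Q^*}|r_Q-r|\lesssim h^\alpha\Lambda^\ell.\tag{10}$$

For every $\theta=(a,G,b)$, unbiasedness of $U$ and the identity $1-\pi=\pi r$ give
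$$\langle g(\theta),E[V_Q\mid\mathcal G]\rangle=(1-\pi)\mu-\pi\,(r-p_Q^\top\Xi a)(\mu-p_Q^\top\Xi b),\tag{11}$$
with all functions evaluated at $X$. Take $\theta=\theta_Q$ for $Q=Q_j$ and $Q=Q_{j-1}$, and apply (10). This proves (ii).

Multi-affine forms commute with affine changes of variable, and all norms on polynomials of degree at most $2\ell$ are equivalent. Hence
$$|U(p)|\lesssim\Lambda^{2\ell}\sup_{Q^*}|p|.\tag{12}$$
Apply (10) and (12) to the differences of $\mu_Q$, $r_Q$ and $r_Q\mu_Q$ between $Q=Q_j$ and $Q=Q_{j-1}$. This gives the first part of (iii). For the second, compare the three polynomials with the constants $\mu(X)$, $r(X)$ and $r(X)\mu(X)$. When $j=0$, the bounds involving $\phi_0^-=0$ follow directly from (9). ∎

**Proof of Proposition 2.** Until Step 4 we condition on $D$. For cells of level $j$ or $j-1$, put $t_Q=1+\mathrm{dist}(z_Q,D)/h$. At most $C|D|h^{-d}t^d$ of these cells have $t_Q\le t$, so
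$$\sum_Qt_Q^{-d-1}\lesssim|D|h^{-d}.\tag{13}$$

*Step 1: the training estimates.* Since $\rho_u\ge\max(h,w_u2^{-u})$, we have $\omega\le\{\Lambda+\mathrm{dist}(X,D)/h\}^{d+1}$. Thus $\omega\mathbf 1_Q\lesssim(\Lambda t_Q)^{d+1}$. Each $\hat\theta_Q^k$ is unbiased for $\theta_Q$. By (9), Rosenthal's inequality and $m\ge1$,
$$\|\hat\theta_Q^k-\theta_Q\|_q\le(Cqt_Q)^Cm^{-1/2}.\tag{14}$$

Every derivative of $g$ and $\Gamma$ grows at most polynomially, and $\Gamma(\theta,\dots,\theta)=g(\theta)$. Given fold 0, the mean of $\hat g_Q$ is the Taylor polynomial of order $J$ of $g$ at $\hat\theta_Q^0$, evaluated at $\theta_Q$. Therefore
$$\|\hat g_Q-g(\theta_Q)\|_2\lesssim t_Q^Cm^{-1/2},\qquad |E\hat g_Q-g(\theta_Q)|\lesssim t_Q^Cm^{-(J+1)/2}.\tag{15}$$

*Step 2: the evaluation fold.* On the event $Q_j\subset D$ we have $\omega\lesssim\Lambda^{d+1}$, $t_{Q_j}=1$ and $t_{Q_{j-1}}\lesssim\Lambda$. Integrate first over the training folds, using (15), and apply Proposition 1(iii) and (9). One summand of (2) then has second moment at most
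$$C(h^{2\kappa}+m^{-1})\,E[\Lambda^C\mathbf 1\{Q_j\subset D\}]\lesssim(h^{2\kappa}+m^{-1})|D|.$$
Hence
$$E\,\mathrm{Var}(T\mid\text{training})\lesssim\frac{h^{2\kappa}+m^{-1}}{M|D|}.\tag{16}$$

*Step 3: the effect of training.* Write $E[T\mid\text{training}]=\Delta(D)+S_j-S_{j-1}$, where
$$\Delta(D)=|D|^{-1}E\big[(\phi_j-\phi_j^-)\mathbf 1\{Q_j\subset D\}\big].$$
Each of $S_j$ and $S_{j-1}$ is a sum over the cells of its level, of the form
$$S=\sum_Q\langle\hat g_Q-g(\theta_Q),y_Q\rangle,\qquad y_Q=|D|^{-1}E\big[V_Q\mathbf 1_Q\mathbf 1\{Q_j\subset D\}\big].$$

On the event in $y_Q$ we have $t_Q\lesssim\Lambda$. So (9) gives $|y_Q|\le C_qt_Q^{-q}h^d/|D|$ for every $q$. With (13) and (15), this yields
$$|ES|\lesssim m^{-(J+1)/2}.\tag{17}$$

That event also belongs to $\mathcal G$, so $\langle g(\theta),y_Q\rangle$ can be computed from (11). Every term in its derivative at $\theta_Q$ contains a factor $r-r_Q$ or $\mu-\mu_Q$. By (10), the derivative has norm at most $C_qt_Q^{-q}h^{\kappa+d}/|D|$.

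For $\xi=(\xi_0,\dots,\xi_J)$, put $H_Q(\xi)=\langle\Gamma(\theta_Q+\xi_0,\dots,\theta_Q+\xi_J),y_Q\rangle$. The derivative of $\Gamma$ at $(\theta_Q,\dots,\theta_Q)$ is the map $\xi\mapsto g'(\theta_Q)\xi_1$. Consequently
$$|\nabla H_Q(\xi)|\le C_q\,\frac{h^d}{|D|}\,t_Q^{-q}\,(h^\kappa+|\xi|)(1+|\xi|)^C,\tag{18}$$
where the exponent $C$ does not depend on $q$.

Let $S^{(i)}$ be $S$ with the weight $\omega_i$ of training region $i$ set to zero. If this region is assigned to $Q$, only the term for $Q$ changes, and its argument moves by at most $C(\Lambda_it_Q)^C/m$. The argument after deletion is independent of region $i$ and still satisfies (14). Take $q$ large in (18), and use (9) and (13):
$$E(S-S^{(i)})^2\lesssim\sum_Qh^d\Big(\frac{h^d}{|D|}\Big)^2t_Q^{-d-1}\,\frac{h^{2\kappa}+m^{-1}}{m^2}\lesssim\frac{h^{2\kappa}+m^{-1}}{M^2|D|}.$$
There are $(J+1)M$ training regions. By the Efron–Stein inequality, $\mathrm{Var}\,S$ obeys the same bound as (16).

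*Step 4: the random cube.* Each cell of level $j$ lies in $D$ with probability $|D|$, so $E\Delta(D)=\Delta_j$. Proposition 1(ii) and (9) give $|\Delta(D)|\lesssim h^s$, and $\Delta(D)=\Delta_j$ if $|D|=1$. Thus the bias of $T$ is bounded as in (17), and its variance is bounded by the right side of (i) with $K=1$. Averaging $K$ blocks proves (i).

For (ii), $T^0-\bar\phi_j$ is the evaluation average of $\langle\hat g_{Q_j}-g(\theta_{Q_j}),V_{Q_j}\rangle$. Its mean given the training folds is $S_j$. By (15), its expected conditional variance is $O(1/(mM'))$. Step 3 completes the bound.

*Step 5: cost.* We have $1+\mathrm{dist}(X,D)/\rho_u\le\Lambda\{1+\mathrm{dist}(W_u,D)/\rho_u\}$. So a region passes stage $u$ with probability at most
$$E\big[\Lambda^{d+1}\{1+\mathrm{dist}(X,D)/\rho_u\}^{-d-1}\big]\lesssim\rho_u^d.$$
Passing stage $u$ triggers at most $3\nu4^u$ further interviews. The expected cost is therefore at most a constant times
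$$1+\sum_{u\le j}4^u\rho_u^d\lesssim|D|h^{-2}+\sum_{u\le j}2^{(2-d)u}w_u^d.$$
The last sum is $O(1)$ if $d\ge3$, and at most $(1+j)^3$ if $d=2$. If $d=1$, it is $O(h^{-1})$, and $h^{-1}\le|D|h^{-2}$. ∎

**Proof of Proposition 3.** For fixed $q\ge0$ and $a\ne0$, summing from the dominant end gives
$$\sum_{j\le j_*}(\varepsilon/\varepsilon_j)^qh_j^a\lesssim_{q,a}1+\varepsilon^{a/s}.\tag{19}$$
If $a=0$, the sum is bounded by a power of $\log(1/\varepsilon)$.

In every block below, $m$ is at least a fixed positive power of $1/\varepsilon$. We take $J$ so large that $m^{-(J+1)}\lesssim\varepsilon^3\lesssim\varepsilon_j^2$.

(a) At level $j$, use one unscreened block with $M=\lceil x_j\rceil$. Then $m\ge\varepsilon^{-1}h^{d/2}\gtrsim\varepsilon^{-1+d/(2s)}$, and Proposition 2(i) gives error $C\varepsilon_j$. The cost is at most a constant times
$$\sum_jx_jh_j^{-2}=\sum_j\big(\varepsilon_j^{-2}h_j^{2\kappa-2}+\varepsilon_j^{-1}h_j^{-(d+4)/2}\big).$$
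Now apply (19) and use $s-\kappa=\tau$.

(b) At levels with $h>\varepsilon^{1/(d+4)}$, proceed as in (a). The second terms in the last display then total $O(\varepsilon^{-3/2}\log^C(1/\varepsilon))=O(\varepsilon^{-2})$.

At each remaining level, put
$$K=\lceil h^{2s}\varepsilon_j^{-2}\rceil,\qquad m^\circ=\min\{h^{-s},\ n'\varepsilon_j^3\varepsilon^{-1}h^{d-2s}\},\qquad M=\lceil m^\circ h^{-d}\rceil.$$
For $\varepsilon\le\varepsilon_0(\zeta)$ we have $m^\circ\ge\varepsilon^{-\min(s,2s-d)/(2d+8)}$, so $m\asymp m^\circ$. Also $K\asymp h^{2s}\varepsilon_j^{-2}$, because $h^s\gtrsim\varepsilon$. Put $y=\varepsilon_j^{-2}(h^{2\kappa}+m^{-1})$. Since $s\ge2\kappa$,
$$Km\lesssim y,\qquad KM\lesssim\min\{n'\varepsilon_j/\varepsilon,\ \varepsilon_j^{-2}h^{s-d}\}.\tag{20}$$

Suppose that $y\le KM$. Use $K$ screened blocks on disjoint sets of regions. Let $|D|$ be the smallest volume of a dyadic cube that is at least $\max\{h^d,y/(KM)\}$. Then $y\le KM|D|\lesssim y$ by (20). Proposition 2 gives error $C\varepsilon_j$ and cost $O(yh^{-2}+f_jKM)$.

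Suppose instead that $y>KM$. Then $y^2\ge yM\ge\varepsilon_j^{-2}h^{-d}$, so $x_j\le2y$. The unscreened block of (a) gives error $C\varepsilon_j$ at cost $O(yh^{-2})$.

In both cases,
$$yh^{-2}\lesssim\varepsilon_j^{-2}h^{2\kappa-2}+\varepsilon\,\varepsilon_j^{-5}h^{2s-d-2}/n',$$
and (19) bounds the sum over levels as claimed.

It remains to sum $f_jKM$. If $d\ne2$, the total is $O(n')$ by (6) and (20). If $d=2$, (20) gives $f_jKM\lesssim(1+j)^3\varepsilon_j^{-2}h^{s-2}$. When $\alpha\ne\beta$, this is $O(\varepsilon_j^{-2}h^{2\kappa-2})$. When $\alpha=\beta>1$, its sum is $O(\varepsilon^{-2})$. In the remaining cases it adds only a logarithmic factor. ∎

**Proof of Proposition 4.** Given the signs and the data, the $X_i$ remain independent because the likelihood factorizes. By Bayes' rule, $v_i$ is the posterior mean of $\chi(X_i)$, where $\chi=\Psi_Q/(1+\delta_i\Psi_Q)$. It starts at zero because $\int\Psi=0$. This proves the first assertions.

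(i) Let $\varpi$ be the current posterior of $X_i$. Let $\varphi_x$ be the $N(x,\sigma^2I)$ density, and put $\bar\varphi=\int\varphi_x\,d\varpi(x)$. A further interview $Z\sim\bar\varphi$ changes $v_i$ by
$$\int\chi(x)\{\varphi_x(Z)/\bar\varphi(Z)-1\}\,d\varpi(x).$$
By Jensen's inequality and convexity of the chi-square divergence, its conditional second moment is at most
$$4\max_{x,x'\in Q}\Big(\int\frac{\varphi_x^2}{\varphi_{x'}}-1\Big)\le4\big(e^{dh^2/\sigma^2}-1\big)\lesssim h^2.$$
Summing over interviews gives the bound $CBh^2$. The bound $4n$ follows from $|v_i|\le2$.

(ii) We may assume that $N_ih^2\le1$. Put $t=N_ih^2/\sigma^2$ and write $X_i=z_Q+hx$. The standardized mean of the interviews is sufficient, and has law $N(\sqrt t\,x,I)$. Let $\mathcal L_x(z)=\exp(\sqrt t\,z^\top x-t|x|^2/2)$.

By Jensen's inequality, $\int\mathcal L_x\,dx\ge e^{-td/8}$, where the integral is over $[-\frac12,\frac12]^d$. For standard normal $Z$, it follows that
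$$E[v_i^2\mid\mathcal F_0]\le2E\frac{\{\int\Psi(x)\mathcal L_x(Z)\,dx\}^2}{\int\mathcal L_x(Z)\,dx}\le2e^{td/8}\iint\Psi(x)\Psi(x')e^{tx^\top x'}dx\,dx'.$$
The terms of order less than $k$ in the exponential series integrate to zero. The right side is therefore at most $C_kt^k$. ∎

**Proof of Proposition 5.** Let $\hat\lambda_Q$ and $\hat\lambda_Q'$ be the posterior means of the signs under $\Pi_0$. By (8), the signs are independent under this posterior, whatever the design. Hence
$$\frac{dP_1}{dP_0}=\prod_Q\big(1+\hat\lambda_Q\hat\lambda_Q'/2\big),\qquad E_0[\hat\lambda_Q\hat\lambda_Q']=E_0[\lambda_Q\lambda_Q']=0.$$
Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}(P_0,P_1)\le\tfrac14\sum_QE_0\big[(\hat\lambda_Q\hat\lambda_Q')^2\big].\tag{21}$$

With sums over the control regions in $Q$, we have $\hat\lambda_Q=\tanh\sum_i\operatorname{artanh}(\delta\bar\Psi_i)$. Also $\operatorname{artanh}(\delta\bar\Psi_i)=\delta v_i+O(\delta^2v_i^2)$. Using $|\tanh x|\le\min(1,|x|)$ and $\min(1,x)\le\sqrt x$ for $x\ge0$, we obtain
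$$|\hat\lambda_Q|\lesssim\delta\Big\{\Big|\sum_iv_i\Big|+\Big(\sum_iv_i^2\Big)^{1/2}\Big\}.\tag{22}$$
The same bound holds for $\hat\lambda_Q'$, with $\delta'$, the treated regions in $Q$, and $(2Y_i-1)v_i$ in place of $v_i$.

(i) Condition on the signs, treatments and outcomes. The regions are then independent, so $\hat\lambda_Q$ and $\hat\lambda_Q'$ are independent. Each region lies in $Q$ with probability $h^d$. By (22) and Proposition 4(ii), the two second moments are at most $C_k\delta^2h^d\tilde n_{j,k}$ and $C_k\delta'^2h^d\tilde n_{j,k}$. Summing over the $h^{-d}$ cells proves (i).

(ii) Condition on the signs and $\mathcal F_0$, and let $n_Q$ be the number of regions in $Q$. No two of the martingales $v_i$ move at the same time, so $[\sum v_i]=\sum[v_i]$. Apply Burkholder's inequality, then Cauchy–Schwarz, then Burkholder's inequality in the other direction:
$$E\Big(\sum v_i\Big)^4\lesssim E\Big(\sum[v_i]\Big)^2\le n_Q\sum E([v_i]^2)\lesssim n_Q\sum Ev_i^4\le4n_Q\sum Ev_i^2.$$
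Also $(\sum v_i^2)^2\le4n_Q\sum v_i^2$.

We may assume that $\delta,\delta'>0$. Then
$$2(\hat\lambda_Q\hat\lambda_Q')^2\le(\delta\delta')^2\big\{(\hat\lambda_Q/\delta)^4+(\hat\lambda_Q'/\delta')^4\big\}.$$
Combining these bounds with (21), (22) and Proposition 4(i) gives
$$\frac{\mathrm{KL}(P_0,P_1)}{(\delta\delta')^2}\lesssim E_0\Big[\max_Qn_Q\sum_{i=1}^nv_i^2\Big]\lesssim nh^d\cdot Bh^2+n^2P\big(\max_Qn_Q>2nh^d\big).$$
By Chernoff's bound, the last probability is at most $h^{-d}e^{-nh^d/3}$. Since $nh^d\ge n^{1-d/(2s)}$, the last term is bounded. ∎

### A.4 Proofs of the theorems

We begin with two reductions for the lower bounds.

*Two points.* Suppose that $\sum_iEv_i^2\le I$ throughout the family in Section A.2. Set all signs to one, and give the rougher of $\pi$ and $\mu$ the amplitude $c_kh^\kappa$. Let the other amplitude be either $0$ or $\delta_*=c_k\min(h^\tau,I^{-1/2})$.

By (8), the divergence between these two laws is a sum over the affected treatment group:
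$$E\sum_i\log(1+\delta_i\bar\Psi_i)\le E\sum_i(\delta_iv_i+\delta_i^2\bar\Psi_iv_i)\le\tfrac32\delta_*^2I.$$
Here we used $E[v_i\mid\mathcal F_0]=0$. By Pinsker's inequality and (7), every estimator has worst-case error at least
$$c_k\min(h^s,\ h^\kappa I^{-1/2}).\tag{23}$$

*Two priors.* Suppose that $h^d\le1/512$ and $\mathrm{KL}(P_0,P_1)\le1/8$. Then the total variation distance is at most $1/4$. The average $h^d\sum_Q\lambda_Q\lambda_Q'$ has mean $0$ under $\Pi_0$ and mean $1/2$ under $\Pi_1$. By Chebyshev's inequality, it is within $1/8$ of its mean with probability at least $7/8$.

Test the two priors by comparing $\hat\psi$ with the value of (7) at which this average is $1/4$. The two error probabilities sum to at least $3/4$. So under one of the priors, $|\hat\psi-\psi|\ge c_k\delta\delta'$ with probability at least $1/4$. Every estimator therefore has worst-case error at least
$$c_k\,\delta\delta'.\tag{24}$$

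For the upper bounds, note that (1) satisfies $\|\hat\psi-\psi\|_2\lesssim\|\hat\vartheta-\vartheta\|_2+n^{-1/2}$. We add errors across levels by Minkowski's inequality, which needs no independence between levels.

**Proof of Theorem 1.** Proposition 4(ii) and (23) give
$$R(N)\ge c_k\min(h^s,\ h^\kappa\tilde n_{j,k}^{-1/2}).$$
Next choose $\delta\delta'$ to be a small multiple of $\min(h^s,h^{-d/2}/\tilde n_{j,k})$. If $h^d\le1/512$, Proposition 5(i) and (24) give a lower bound of that order. At the finitely many other levels, this bound follows from the first one, since $\min(1,x^{-1})\le\min(1,x^{-1/2})$. Hence $R(N)\ge c_ke_j(\tilde n_{j,k})$.

For the upper bound, call level $j$ *active* if
$$n_j\ge2(J+2)h^{-s-d/2}\quad\text{and}\quad h^\kappa n_j^{-1/2}\le h^s.$$
At an inactive level, estimate $\Delta_j$ by zero. The error is $O(h^s)=O(e_j(n_j))$.

At an active level, use one unscreened block with $M=\lfloor n_j/(J+2)\rfloor$. Then $M\ge h^{-s-d/2}$, so
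$$m\ge M^{(2s-d)/(2s+d)}\ge h^{-(s-d/2)}.\tag{25}$$
For large $J$ we have $m^{-(J+1)}\le M^{-2}$, and Proposition 2(i) gives error $O(e_j(n_j))$. Summing over levels gives $R(N)\lesssim\mathcal E(N)$, because $e_0(n_0)\ge n^{-1/2}$.

For the last assertion, let $t$ be the least integer with $n(N_*4^{-t})^k\le1$. Then $2^t\lesssim n^{1/(2k)}$ and $\tilde n_{j+t,k}\le n_j+1$. Since $e_j(1)=e_j(0)$,
$$e_{j+t}(\tilde n_{j+t,k})\ge2^{-st}e_j(n_j+1)\ge2^{-st-1}e_j(n_j).$$
The levels with $h_j^s\le n^{-1/2}$ contribute $O(n^{-1/2})$ to $\mathcal E(N)$, so $\mathcal E(N)\lesssim\log(en)\sup_je_j(n_j)$. Now take $k>s/\eta$. ∎

**Proof of Corollary 1.** In (a), $n_j=n$ while $N_*4^j\le\bar N$, and $n_j=0$ afterwards. Since $s>d/2$, we have $\sum_je_j(n)\asymp n^{-1/2}$. Hence $\mathcal E(N)\asymp n^{-1/2}+\bar N^{-s/2}$.

In (b), $n_j\ge\lfloor nh_j^{2a}\rfloor$. For $k>a$, comparison with an integral gives $\tilde n_{j,k}\lesssim_{a,k}nh_j^{2a}$. Also $e_j(\lfloor x\rfloor)\le2e_j(x)$, and
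$$e_j(nh^{2a})\asymp\min(h^s,\ h^{\kappa-a}n^{-1/2})+\min(h^s,\ h^{-d/2-2a}n^{-1}).$$
Each term decays geometrically away from its maximum. The sum and the supremum over $j$ therefore both have the stated order. ∎

**Proof of Theorem 2.** *Lower bounds.* Take $k=1$. For either kind of design, (23) holds with $I\asymp\min(n,Bh^2)$. The choices $h=1$ and $h\asymp B^{-1/(2\tau+2)}$ give the first two terms.

For a fixed design, $\tilde n_{j,1}\le Bh_j^2$. Theorem 1 with $h\asymp B^{-2/(2s+d+4)}$ gives the third term of (3).

For a sequential design, take the largest dyadic $h$ with $nBh^{2s+d+2}\le1$. If $h^s<n^{-1/2}$ or $h^d>1/512$, the third term of (4) is $O(n^{-1/2})$, and there is nothing to prove. Otherwise take $\delta=ch^\alpha$ and $\delta'=ch^\beta$. For small $c$, Proposition 5(ii) gives $\mathrm{KL}(P_0,P_1)\le1/8$, and (24) gives a lower bound of order $h^s$.

*Upper bounds.* Let $\varepsilon$ be $C_1$ times the claimed rate, and let $n'=c_1n$. Choose $c_1$ small and then $C_1$ large, so that in particular $n'\varepsilon^2\ge1$. If $\varepsilon$ is too large for Proposition 3, the estimator zero has error $O(\varepsilon)$.

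Otherwise apply that proposition. By (6), each level uses at most $n$ regions. The expected number of interviews is at most $B$, with an extra logarithmic factor in the boundary cases. The error of $\hat\vartheta$ is at most $C\sum_j\varepsilon_j+|\vartheta_{j_*}-\vartheta|\lesssim\varepsilon$. ∎

**Proof of Theorem 3.** Fix a small $\eta>0$. Put $\varepsilon=\eta n^{-1/2}$ and $n'=c_1n$. Choose a fixed level $j_0$ with $h_{j_0}^{\min(\kappa,1)}\le\eta^2$. By (6), we may enlarge $j_0$ so that, for large $n$, every level $j>j_0$ in Proposition 3 uses at most $n$ regions. These levels estimate $\vartheta-\vartheta_{j_0}$ with error $O(\varepsilon)$. By hypothesis, their cost is $o(B)$.

Estimate $\vartheta_{j_0}$ by a base block with $M=\lceil\eta^2n\rceil$ and $M'=n-(J+1)M$. Its cost is $N_*4^{j_0}n=o(B)$. Propositions 1(iii) and 2(ii) give
$$\sqrt n\,\big\|T^0-\vartheta_{j_0}-(\mathbb P_n\phi_\infty-\vartheta)\big\|_2\lesssim\frac{h_{j_0}^\kappa}{\eta}+h_{j_0}^{\min(\kappa,1)}+\Big(\frac n{M'}-1\Big)^{1/2}+o(1)\lesssim\eta+o(1).$$
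Thus $\limsup_n\sqrt n\sup_{\mathcal P}\|\hat\vartheta-\mathbb P_n\phi_\infty\|_2\le C\eta$. Let $\eta$ tend to zero slowly enough with $n$. Expanding the ratio (1) gives (5), because $\phi_\infty$ is bounded and the denominator is bounded below.

Along this sequence, the base evaluation scores $\hat\phi=\langle\hat g_{Q_{j_0}},V_{Q_{j_0}}\rangle$ converge to $\phi_\infty$ in $L^2$, by (15) and Proposition 1(iii). The sample variance of $\{\hat\phi-(1-A)(Y+\hat\psi)\}/\mathbb P_n(1-A)$ over that fold is therefore consistent for $\mathrm{Var}(\mathrm{IF})$. ∎

**Proof of Theorem 4.** Let $j_0$ be the first level with $h_{j_0}\le(\log n)^{-C_2}$, where $C_2$ will be large. Take the constant in the theorem so large that all $N_i\ge N_*4^{j_0}$. Below, $\mathsf L$ denotes a power of $\log n$ whose exponent may increase from line to line but does not depend on $C_2$.

Use a base block at level $j_0$ with $M=\lceil nh_{j_0}^\kappa\rceil$ and $M'=n-(J+1)M$. Add the active levels $j>j_0$ from the proof of Theorem 1.

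*Size of the weights.* There are $O(\log n)$ blocks, each with $O(n)$ cells and regions. Apply Markov's inequality with $q=\log n$ to $\Lambda$ and to (14). With probability at least $1-n^{-3}$, every $\Lambda_i$ is at most $\mathsf L$, and every fold average is within $\mathsf Lm^{-1/2}$ of $\theta_Q$. This includes the corresponding averages $\hat\theta_Q^{\rm ev}$ over the evaluation folds. We bound the weights on this event.

A block estimate equals $\sum_Q\pm|Q|\langle\hat g_Q,\hat\theta_Q^{\rm ev}\rangle$. It is linear in the variables $A_iY_i$, so the weight of a region is a partial derivative. For a training region, apply (18) with $y_Q=|Q|\theta_Q$. Replacing $\theta_Q$ by $\hat\theta_Q^{\rm ev}$ in $y_Q$ changes the gradient by at most $\mathsf Lh^dm^{-1/2}$. The weight therefore has absolute value at most $t/M$, where $t$ is the deterministic number
$$t=\mathsf L\,(h^\kappa+m^{-1/2}).$$

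An evaluation region at a level $j>j_0$ has weight $\{U(r_{Q_j}-r_{Q_{j-1}})+O(\mathsf Lm^{-1/2})\}/M$. By (10) and (12), this obeys the same bound. For large $C_2$, a base evaluation region has weight $\{r(X_i)+o(1)\}/M'$, uniformly in $i$.

*Making the weights non-negative.* In each block, add $t/M$ to the weight of every region, except in the base evaluation fold. Subtract the same total evenly from the base evaluation fold. By (25), the sum of $t$ over blocks tends to zero when $C_2$ is large. Since $r\ge1/L$, all the resulting weights $\tilde\gamma_i$ are non-negative on the event above.

Each adjustment is a deterministic combination of the i.i.d. variables $A_iY_i$ with coefficients summing to zero. It has mean zero and $L^2$ norm $O(tM^{-1/2})$. This is at most $\mathsf Le_j(n_j)$ at an active level, and $o(n^{-1/2})$ for the base block. Arguing as for Theorem 3, we obtain
$$\Big\|\sum_iA_i\tilde\gamma_iY_i-\mathbb P_n\phi_\infty\Big\|_2\le\varrho_n:=o(n^{-1/2})+\mathsf L\sum_{j>j_0}e_j(n_j).$$

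*Normalization.* The weights do not depend on outcomes, and replacing $Y$ by $1$ keeps the law in $\mathcal P$. Hence also $\|\sum_iA_i\tilde\gamma_i-\mathbb P_n(1-A)\|_2\le\varrho_n$.

If all $\tilde\gamma_i\ge0$ and $\sum_iA_i\tilde\gamma_i\ge1/(2L)$, normalize the treated weights to sum to one. Otherwise use equal weights. The second case, or an empty group, has probability $O(n^{-3}+\varrho_n^2)$, and all quantities in (5) are bounded. Expanding the two ratios gives
$$\|\hat\psi-\psi-\mathbb P_n\mathrm{IF}\|_2\lesssim\varrho_n+n^{-1}.$$
This proves (a).

In (b), $n_j\ge\lfloor nh_j^2\rfloor$, so
$$\sum_{j>j_0}e_j(n_j)\lesssim h_{j_0}^{\kappa-1}n^{-1/2}+n^{-2s/(2s+d+4)}.$$
Since $\kappa>1$ and $s>d/2+2$, a large enough $C_2$ gives $\varrho_n=o(n^{-1/2})$. ∎
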